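# Quantifier Alternation in Induction by Enumeration

Claude

*Autonomous unpublished manuscript*

## Abstract

In the discrete enumerative induction of [Martin & Osherson, 2001], a scientist searches a list for a first-order formula that settles her problem when added to her data. We determine how many quantifier alternations such lists may need when the vocabulary is finite and the problem partitions the class of all countable structures. Without function symbols, universal formulas suffice for every solvable problem. With one unary function symbol and only unary predicates (constants allowed), $\forall\exists$ formulas achieve more than universal ones, and further alternations add nothing. For every other finite vocabulary the hierarchy is strict: for each $n\ge1$, some problem is solved by a list of two $\Pi_{n+1}$ formulas but by no list of $\Sigma_{n+1}$ formulas, however long.

## 1 Introduction

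Suppose that the transitions of a deterministic device are shown to you one at a time, and you must decide in the limit whether it has a cycle of odd length. This is easy: answer No until you see one. Now suppose that each answer must be backed by a single first-order law that fits your observations and, together with them, entails the answer. The list "no cycle of length 1, none of length 3, ..." is not such a law. But you might propose that along every run, states with several predecessors alternate with states that have just one. This excludes all odd cycles at once, at the price of an alternation of quantifiers. We ask how high the price can go.

The discrete enumerative scientists of [Martin & Osherson, 2001] work under just this obligation. That paper, henceforth [MO], grades problems by the length and the quantifier complexity of the list from which the laws are drawn. (We use the numbering of its manuscript of March 23, 2000.) It finds that $\exists\forall$ lists solve no more problems than $\forall$ lists [Prop. (70)], that $\forall\exists$ lists can solve more [Prop. (68)], and that some solvable problem is solved by no list [Prop. (60)]. The last two results use infinitely many constants, and the $\forall\exists$ example also restricts the structures that may arise. Higher levels are not separated there, and we know of no later publication that separates them.

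We settle the whole hierarchy for every finite vocabulary, for problems in which no structure is excluded in advance. Lower bounds are delicate in this setting. The scientist's law need not be true, so it may posit unobserved objects and use them to encode complex definitions in simple terms. Our main construction prevents this. Along the way we answer two questions from [MO, Sec. 8] for the problems that partition the models of a first-order theory: we characterize those that some list solves, and show that length $\omega$ is then enough.

The lower bound starts from the alternation hierarchy on finite words [Brzozowski & Knast, 1978, Thomas, 1982]. The closest model-theoretic result known to us is that of [Dawar & Sankaran, 2021], where definable extension-closed classes of finite structures are shown to need arbitrarily many alternations. Those theorems exclude simple formulas *equivalent* to a given one. We must exclude every satisfiable simple formula that so much as *implies its universal consequences*.

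Section 2 fixes terminology and Section 3 states the results. Section 4 reduces questions about lists to questions about single formulas. Section 5 treats the vocabularies for which the hierarchy collapses, and Sections 6 and 7 treat the rest.

## 2 Preliminaries

### 2.1 Language and structures

Let **Sym** be a finite set of constants, predicates and function symbols, the latter two of positive arity. Identity is always available, and the variables are $v_0,v_1,\dots$. The set of formulas is $\mathcal L_{form}$. A *basic* formula is an atomic formula or the negation of one. For $n\geq1$, the prefix classes $\Pi_n$ and $\Sigma_n$ are understood up to logical equivalence. Thus $\Pi_1=\forall$ and $\Pi_2=\forall\exists$. Structures are countable, except for the ultraproducts in the proof of Lemma (24). We write $N$ for $\{0,1,\dots\}$.

### 2.2 Problems and their types

The concepts of this subsection come from [Martin & Osherson, 1998] and [MO].

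**(1) Definition:** A *proposition* is a nonempty class of structures, and a *problem* is a collection of pairwise disjoint propositions. An assignment $h$ to $\mathcal S$ is *full* if it is onto. An *environment* for $\mathcal S$ and full $h$ lists the basic formulas that $h$ satisfies in $\mathcal S$. The first $t$ entries of environment $e$ form $e[t]$, and *SEQ* is the set of all such finite sequences. A *scientist* is a partial map from *SEQ* to classes of structures. It *solves* problem $\mathbf P$ if, for all $P\in\mathbf P$ and all environments $e$ for members of $P$, it maps $e[t]$ to $P$ for all large $t$.

We identify $\sigma\in SEQ$ with the conjunction of its entries. We call $\sigma$ *for* $P$ if it is satisfiable in a member of $P$. In that case it begins an environment for that member.

**(2) Lemma:** If $e$ is an environment for $\mathcal S$ and $h$, and universal $\varphi$ is false under $h$, then $e[t]\wedge\varphi$ is unsatisfiable for all large $t$.

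*Proof:* Variables name a counterexample to $\varphi$, and finitely many basic formulas show that it is one. ■

**(3) Theorem** [Martin & Osherson, 1998, Sec. 3.2]**:** If $\mathbf P$ is solvable then it is countable, and each $P\in\mathbf P$ has a *tip-off* $\mathbf t_P$. This is a countable family of sets $\pi$ of universal formulas, each set having finitely many free variables in all, such that:

(a) every full assignment to a member of $P$ satisfies some $\pi\in\mathbf t_P$;

(b) no $\pi\in\mathbf t_P$ is satisfiable in a member of another proposition of $\mathbf P$.

For each solvable problem we fix tip-offs. We may take them to be closed under one-to-one renaming of variables.

**(4) Definition:** Let problem $\mathbf P$ be given. Formula $\psi$ *isolates* $P\in\mathbf P$ *at* $\sigma$ if
$$\emptyset\ne\{\mathcal S\in\textstyle\bigcup\mathbf P\mid \sigma\wedge\psi\text{ is satisfiable in }\mathcal S\}\subseteq P.$$
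A *list* is a well-ordered set of formulas. Each list $O$ determines two scientists.

(a) Given $\sigma$, the *discrete* scientist finds the first member of $O$ that isolates a proposition at $\sigma$, and conjectures that proposition.

(b) Given $\sigma$, the *segmental* scientist forms, for each initial segment of $O$, the set of satisfiable formulas $\sigma\wedge\psi$ with $\psi$ in the segment. It conjectures $P$ if one of these sets is satisfiable in some member of $P$ and in no member of another proposition of $\mathbf P$.

Each is undefined when its search fails. For $X\subseteq\mathcal L_{form}$, the *discrete $X$-type* of $\mathbf P$ is the least order type of a list drawn from $X$ whose discrete scientist solves $\mathbf P$. It is undefined if there is no such list. The *segmental $X$-type* is defined likewise.

### 2.3 Locality and games

When using locality or games we view structures as relational. Functions are replaced by their graphs, and constants and parameters by singleton predicates. The translation of formulas preserves $\Pi_n$ and $\Sigma_n$ for $n\ge1$. Distance is measured in the graph that joins elements occurring together in a relation, and $\sqcup$ denotes disjoint union.

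**(5) Lemma:** For every relational sentence $\psi$ there is $r\in N$ such that $\mathcal M$ and $\mathcal M\sqcup\mathcal C$ agree on $\psi$ whenever the following holds.

(†) If $\theta(x)$ is true of some element of $\mathcal C$ in its $r$-neighborhood, then $\mathcal M$ has arbitrarily many elements, at pairwise distance greater than $2r$, that satisfy $\theta$ in their $r$-neighborhoods.

*Proof:* By [Gaifman, 1982], $\psi$ is equivalent to a Boolean combination of sentences of the form "there are $k$ elements, at pairwise distance greater than $2r'$, that satisfy $\theta$ in their $r'$-neighborhoods." Let $r$ bound the radii $r'$. Witnesses in $\mathcal M$ remain witnesses in $\mathcal M\sqcup\mathcal C$. Conversely, if some witness lies in $\mathcal C$, then (†) supplies $k$ witnesses in $\mathcal M$. ■

Consider the following game of $n$ rounds. The first player chooses finite tuples from $\mathcal M$ and $\mathcal N$ alternately, starting with $\mathcal M$. The second answers each with a tuple of equal length from the other structure. She wins if the resulting correspondence is a partial isomorphism. Write $\mathcal M\le_n\mathcal N$ if she has a winning strategy. The next lemma is standard.

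**(6) Lemma:** If $\mathcal M\le_n\mathcal N$ then every $\Sigma_n$ sentence true in $\mathcal M$ is true in $\mathcal N$. The converse holds if both structures are $\omega$-saturated.

Both directions go by induction on $n$. For the converse, the second player answers the first tuple by realizing its $\Pi_{n-1}$ type, where $\Pi_0$ means quantifier-free.

## 3 Three kinds of vocabulary

**(7) Definition:** **Sym** is *relational* if it has no function symbols. It is *monadic* if it has exactly one function symbol, and this symbol and all predicates are unary. Otherwise it is *rich*. Constants are allowed in all three cases.

A problem is *exhaustive* if every structure belongs to one of its propositions. Among the exhaustive problems, $\mathbf{Solv}$ consists of the solvable ones, $\mathbf D_n$ of those with a defined discrete $\Pi_n$-type, and $\mathbf D_\infty$ of those with a defined discrete $\mathcal L_{form}$-type.

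**(8) Theorem:** Let **Sym** be finite.

(a) If **Sym** is relational then $\mathbf D_1=\mathbf D_\infty=\mathbf{Solv}$.

(b) If **Sym** is monadic then $\mathbf D_1\subsetneq\mathbf D_2=\mathbf D_\infty\subsetneq\mathbf{Solv}$.

(c) If **Sym** is rich then $\mathbf D_1\subsetneq\mathbf D_2\subsetneq\mathbf D_3\subsetneq\cdots$ and $\bigcup_n\mathbf D_n\subsetneq\mathbf D_\infty\subsetneq\mathbf{Solv}$.

The problems that separate successive levels in (c) are very easy by other standards.

**(9) Theorem:** Let **Sym** be finite and rich, and let $n\ge1$. There is an exhaustive problem with two propositions such that:

(a) a computable scientist solves it with at most one change of mind;

(b) its discrete $\Sigma_{n+1}$-type is undefined, and its segmental $\Sigma_{n+1}$-type is not finite;

(c) its discrete and segmental $\Pi_{n+1}$-types are 2.

Both proofs are completed in Section 7.

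## 4 Isolation

The results of this section hold for any countable vocabulary. Our lower bounds rest on the first of them.

**(10) Lemma:** Let $\sigma$ be for $P\in\mathbf P$. If the discrete $\mathcal L_{form}$-type of $\mathbf P$ is defined, then some formula isolates $P$ at $\sigma$. If the discrete $\Sigma_{n+1}$-type is defined, or the segmental $\Sigma_{n+1}$-type is finite, then some $\Pi_n$ formula does so.

*Proof:* A successful scientist conjectures $P$ at some $\tau$ for $P$ that extends $\sigma$. So $P$ is isolated at $\tau$ by a formula $\psi$ which is a member of the list or, in the finite segmental case, a conjunction of members. Then $\tau\wedge\psi$ isolates $P$ at $\sigma$. If $\psi$ is $\Sigma_{n+1}$, rename its leading existential variables to fresh ones and delete their quantifiers. ■

For upper bounds we need formulas that the data will refute whenever they support the wrong answer.

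**(11) Definition:** Let $\mathbf P$ be solvable. Formula $\psi$ is *safe for* $P\in\mathbf P$ if there is $\pi\in\mathbf t_P$ such that, in members of $\bigcup\mathbf P$, every assignment that satisfies $\psi$ satisfies $\pi$. We say that $\mathbf P$ *has safe formulas in* $X$ if, for all $P\in\mathbf P$ and $\sigma$ for $P$, there is $\psi\in X$ safe for $P$ with $\sigma\wedge\psi$ satisfiable in a member of $\bigcup\mathbf P$.

The disjunctions in the next proof are adapted from the proof of [MO, Lemma (52)].

**(12) Lemma:** Let $X$ be $\mathcal L_{form}$ or $\Pi_n$, $n\geq 1$. If solvable $\mathbf P$ has safe formulas in $X$, then its discrete $X$-type is at most $\omega$.

*Proof:* Assume $\mathbf P\ne\emptyset$. Enumerate the pairs $(\pi,P)$ with $\pi\in\mathbf t_P$ as $(\pi_i,P_i)$, $i\in N$, allowing repetitions. Enumerate each $\pi_i$, and let $\gamma_i^k$ be the conjunction of its first $k$ members (all of them, if there are fewer). Enumerate the atomic formulas, and enumerate *SEQ* as $\sigma_0,\sigma_1,\dots$.

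Call $(i,k)$ *good* if $\pi_i\cup\{\sigma_k\}$ is satisfiable in a member of $P_i$. In that case extend $\sigma_k$ to a sequence $\tau_{i,k}$ with the same property that decides the first $k$ atomic formulas. By hypothesis there is $\psi_{i,k}\in X$ that is safe for $P_i$, implies $\tau_{i,k}$, and is satisfiable in a member of $\bigcup\mathbf P$. List, in any order of type at most $\omega$, all formulas
$$\gamma_0^{k_0}\vee\dots\vee\gamma_{i-1}^{k_{i-1}}\vee\psi_{i,k}\qquad((i,k)\text{ good},\ k_0,\dots,k_{i-1}\in N).$$

Let $e$ be an environment for $\mathcal S\in P$ and $h$. Let $i_0$ be least such that $h$ satisfies $\pi_{i_0}$, so that $P_{i_0}=P$. Call a formula *dead* at $t$ if its conjunction with $e[t]$ is satisfiable in no member of $\bigcup\mathbf P$. By Lemma (2), choose $t_0$ such that for each $i<i_0$, $e[t_0]$ contradicts the first member of $\pi_i$ that is false under $h$. Then every false $\gamma_i^k$ with $i<i_0$ is dead at $t_0$.

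Consider the $\psi_{i,k}$ with $i<i_0$ and $P_i\ne P$. For large $k$, $\tau_{i,k}$ decides every atomic formula in $e[t_0]$. Being consistent with $\pi_i$, it must then contradict $e[t_0]$. So all but finitely many of these $\psi_{i,k}$ are dead at $t_0$. Each of the others implies, over $\bigcup\mathbf P$, a member of $\mathbf t_{P_i}$. That member fails under $h$, so the formula eventually dies. Choose $t_1\ge t_0$ at which all of them are dead.

Let $t\ge t_1$, and suppose that a listed formula isolates $P'$ at $e[t]$. If one of its $\gamma$-disjuncts is true under $h$ then $\mathcal S\in P'$, so $P'=P$. Otherwise $i\le i_0$ and its $\gamma$-disjuncts are dead. Then $\psi_{i,k}$ is not dead, so $P_i=P$, and safety gives $P'=P$ again.

Finally, some listed formula does isolate $P$ at $e[t]$. Take $i=i_0$ and $\sigma_k=e[t]$, and choose all the $\gamma$-disjuncts false under $h$. ■

**(13) Proposition:** Let $\mathbf P$ be solvable, and let $\bigcup\mathbf P$ be the class of models of a set $T$ of sentences. The following are equivalent.

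(a) The discrete $\mathcal L_{form}$-type of $\mathbf P$ is defined.

(b) For all $P\in\mathbf P$ and $\sigma$ for $P$, some formula isolates $P$ at $\sigma$.

(c) $\mathbf P$ has safe formulas in $\mathcal L_{form}$.

(d) The discrete $\mathcal L_{form}$-type of $\mathbf P$ is at most $\omega$.

*Proof:* By Lemmas (10) and (12), only the step from (b) to (c) remains. Let $\psi$ isolate $P$ at $\sigma$, and let $T'$ be $T$ together with the existential closure of $\sigma\wedge\psi$. Then $T'$ is consistent. Its countable models lie in $P$, so each realizes some member of $\mathbf t_P$.

By the omitting types theorem for countably many types [Chang & Keisler, 1990, Sec. 2.2], there are $\pi(\bar y)\in\mathbf t_P$ and a formula $\theta(\bar y)$ consistent with $T'$ such that $T'\cup\{\theta\}\models\pi$. After renaming, $\bar y$ does not occur in $\sigma\wedge\psi$. Then $\sigma\wedge\psi\wedge\theta$ is satisfiable in a model of $T$ and safe for $P$. ■

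Our separating problems ask whether the data will ever refute a given sentence $\chi$. Let $P_\chi$ be the class of structures that embed in a model of $\chi$. When $P_\chi$ and its complement are both nonempty, they form an exhaustive problem $\mathbf P_\chi$. The following list is patterned on the one in [MO, Prop. (68)].

**(14) Lemma:** The discrete and segmental scientists of the list $(\chi,\ v_0=v_0)$ both solve $\mathbf P_\chi$. So does a computable scientist that changes its mind at most once.

*Proof:* By compactness, $e$ is an environment for a member of $P_\chi$ if and only if every $e[t]$ is consistent with $\chi$. While $e[t]$ is consistent with $\chi$, the first formula isolates $P_\chi$. Afterwards both scientists pass over it, and the second formula isolates the complement. The computable scientist answers $P_\chi$ until a proof search shows that its data contradict $\chi$. ■

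## 5 Relational and monadic vocabularies

**(15) Proposition:** If **Sym** is relational then $\mathbf D_1=\mathbf{Solv}$.

*Proof:* Let $\mathbf P\in\mathbf{Solv}$, and let $\sigma$ be for $P\in\mathbf P$. Take $\mathcal S\in P$ and a full $h$ that satisfies $\sigma$. Then $h$ satisfies some $\pi\in\mathbf t_P$. Let the nonempty tuple $\bar x$ include the free variables of $\sigma$ and $\pi$. The values of $\bar x$ and of the constants form a finite substructure in which $\sigma$ and $\pi$ still hold.

A universal formula $\psi(\bar x)$ describes this substructure up to isomorphism: it states the basic facts about $\bar x$ and the constants, and says that there are no other elements. This $\psi$ is satisfiable and implies $\sigma$ and $\pi$. Apply Lemma (12). ■

One function symbol is enough to put some solvable problem out of reach.

**(16) Proposition:** If **Sym** has a function symbol then $\mathbf D_\infty\ne\mathbf{Solv}$.

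*Proof:* Let $F$ be the symbol, and write $fx$ for $F(x,\dots,x)$. Let $P$ consist of the structures in which $f$ is injective and has no cycles, $F(\bar x)=fx_1$, all other function symbols return their first argument, and all predicates are empty. Since $P$ has universal axioms, Lemma (2) shows that $P$ and its complement form a solvable problem.

Suppose that $\psi$ is satisfied in a member of $P$. Rewrite $\psi$ in terms of $f$ and the constants. Under $f$ the structure is a disjoint union of infinite chains, so by Lemma (5) we can add a long cycle and keep the rewritten formula true. Restoring the other symbols by the same rules gives a structure outside $P$ in which $\psi$ is satisfied. So nothing isolates $P$ at the empty sequence, and Lemma (10) applies. ■

The collapse for monadic vocabularies comes from the next lemma. Its use of Ramsey's theorem goes back to [Büchi, 1962].

**(17) Lemma:** Let **Sym** be monadic. For every satisfiable formula $\psi$ there is a satisfiable $\Pi_2$ formula $\varphi$ that implies all universal consequences of $\psi$.

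*Proof:* Let $f$ be the function symbol. Treat the free variables of $\psi$ as constants, assuming without loss that there is at least one. It suffices to find a satisfiable $\Pi_2$ sentence whose models all embed in models of $\psi$.

*A periodic model.* Let $\mathcal M\models\psi$, and let $G$ be the substructure generated by the constants. It is the disjoint union of a finite set $G_0$, containing the constants, and finitely many infinite *rays* $a_l,fa_l,f^2a_l,\dots$ (perhaps none). Here $f$ maps each member of $G_0$ into $G_0$ or to some $a_l$. Any finite initial part of a ray can be moved into $G_0$.

The *piece* of a ray element $y$ consists of $y$ and the elements outside $G$ whose orbits first meet $G$ at $fy$. It is a forest whose roots, $y$ among them, are mapped to $fy$. Thus each ray carries an infinite string of pieces.

Let $q$ be the quantifier rank of the relational form of $\psi$. Call two finite strings of pieces equivalent if they satisfy the same sentences of rank $q$ when the first ray element and the roots of the last piece are marked. There are finitely many classes. By composition of Ehrenfeucht–Fraïssé strategies, replacing disjoint substrings by equivalent ones preserves $\psi$. By Ramsey's theorem, a tail of each infinite string splits into equivalent blocks. So after enlarging $G_0$ we may assume that ray $l$ carries $w_lw_lw_l\cdots$ for some finite string $w_l$.

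If all pieces of $w_l$ are singletons, choose $w_l$ not to be a proper power. Otherwise select one root in $w_l$ that is off the ray. In each copy of $w_l$, call the selected root the *companion* of the ray element in its piece. The *letter* of a ray element records its predicates, whether it has a companion, and if so the companion's predicates. Then $w_l$ spells a word $u_l$ of the same length, and in both cases $u_l$ is not a proper power.

*The sentence.* Take $r$ for $\psi$ from Lemma (5), and let $p>2r+2$ be a common multiple of the lengths $|u_l|$. Name the members of $G_0$ and the $a_l$ by closed terms. In any structure, let $D$ be the set of elements not named by the terms for $G_0$. The *spine* consists of the members of $D$ that have an $f$-preimage. Distinct members of $D$ with the same image are *siblings*. Compute letters with siblings in place of companions. Let $\varphi$ say:

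(i) the constants and named elements satisfy the same equalities and predicates as in $\mathcal M$, and $f$ acts on $G_0$ as in $\mathcal M$;

(ii) $f$ maps $D$ into $D$, maps no member of $D$ to any $a_l$, and has no cycle of length at most $p$ in $D$;

(iii) each member of $D$ has at most one sibling, no two siblings are both in the spine, and each member of $D$ outside the spine has a sibling in it;

(iv) for each $x$ in the spine, the letters of $x,fx,\dots,f^px$ form a factor of some $u_l^\omega$, and for $x=a_l$ they form a prefix of $u_l^\omega$.

Each clause is the universal closure of a Boolean combination of existential formulas, so $\varphi$ is $\Pi_2$. It holds in the substructure formed by $G$ and the companions.

*Its models.* Let $\mathcal K\models\varphi$. By (i)–(iii), $f$ is injective on the spine, and every spine element except the $a_l$ has a preimage in the spine. So the spine consists of rays from the $a_l$, two-way infinite lines, and cycles longer than $p$. By (iv), the letters along each have period $p$. Hence ray $l$ spells $u_l^\omega$, and each line or cycle repeats some $u_l$. The length of such a cycle is a multiple of $|u_l|$, because $u_l$ is not a proper power.

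Let $\mathcal C$ have a matching line or cycle of copies of $w_l$ for each line or cycle of the spine. Sending siblings to companions embeds $\mathcal K$ in $\mathcal M\sqcup\mathcal C$. Every $r$-neighborhood in $\mathcal C$ recurs periodically along a ray of $\mathcal M$. So $\mathcal M\sqcup\mathcal C\models\psi$ by Lemma (5). ■

**(18) Proposition:** If **Sym** is monadic then $\mathbf D_1\subsetneq\mathbf D_2=\mathbf D_\infty$.

*Proof:* Let $\mathbf P\in\mathbf D_\infty$, and let $\sigma$ be for $P\in\mathbf P$. By Proposition (13), some satisfiable formula implies $\sigma$ and some $\pi\in\mathbf t_P$. By Lemma (17), some satisfiable $\Pi_2$ formula does too. So $\mathbf P\in\mathbf D_2$ by Lemma (12).

For strictness, let the $\Pi_2$ sentence $\chi$ say that all predicates are empty and:

(i) if $x$ has a preimage, then exactly one of $x$ and $fx$ has two or more preimages;

(ii) no two distinct elements with the same image both have preimages;

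(iii) if $x$ has three or more preimages, then none of them has a preimage.

A model is obtained from the ray $0,1,2,\dots$ by attaching three leaves to $0$ and one to each positive even number. By (i), members of $P_\chi$ have no odd cycles. By Lemma (14), $\mathbf P_\chi\in\mathbf D_2$.

Let $\sigma$ say that $v_1,v_2,v_3$ are distinct preimages of $v_0$. It is for $P_\chi$. Whenever it holds in a member of $P_\chi$, the orbit of $v_0$ is infinite: (iii) keeps $v_0$ off a cycle, and (ii) keeps its orbit from entering one.

Suppose that universal $\varphi$ isolates $P_\chi$ at $\sigma$. Then $\sigma\wedge\varphi$ is satisfied in a finitely generated structure, which must lie in $P_\chi$. Far along the orbit of $v_0$, the neighborhoods in this structure are bare paths. By Lemma (5) we can add a long odd cycle and keep $\sigma\wedge\varphi$ true, a contradiction. So $\mathbf P_\chi\notin\mathbf D_1$ by Lemma (10). ■

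## 6 A structure that resists simple description

Fix $n\ge1$. In an auxiliary vocabulary we build a structure $\mathcal A$ that contains all words over an alphabet and marks those with a certain $\Sigma_n$ property. A $\Pi_{n+1}$ sentence will enforce the marks, whereas every $\Pi_n$ formula true of $\mathcal A$ will tolerate a false one. Enforcing a grid by local axioms is a familiar device from undecidability proofs [Börger *et al.*, 1997]. Here the axioms must also forbid extra elements attached to the grid, since these could record the truth values of subformulas.

A word is viewed as a structure on its positions, with order, the successor relation, predicates for the first and last positions, and a predicate for each letter. We use the strictness of the alternation hierarchy in this vocabulary. See [Place & Zeitoun, 2017, Secs. 2.1, 3.1] for an account.

**(19) Theorem** [Brzozowski & Knast, 1978, Thomas, 1982]**:** Over some finite alphabet there is a $\Sigma_n$ sentence $\lambda$ that is not equivalent on nonempty finite words to any $\Pi_n$ sentence.

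Enlarging the alphabet preserves this, so we take it to be $\{1,\dots,b-1\}$, with $b\ge3$ as large as we please. For $m\ge1$, let $W_m$ be the base $b$ expansion of $m$, least significant digit first, padded with zeros to length $m$. For a nonempty word $w$ over $\{1,\dots,b-1\}$, let $\#w$ be the number with digits $1w$. Then $W_{\#w}=1w0\cdots0$, with at least $|w|$ zeros.

We shall twice use the following observation. A $\Sigma_n$ formula remains $\Sigma_n$ if its quantifiers are relativized to an existential formula, and its atomic formulas are replaced by conditions that have both existential and universal definitions. In particular, there is a $\Sigma_n$ sentence $\lambda'$ such that $W_{\#w}\models\lambda'$ if and only if $w\models\lambda$. To obtain it, relativize $\lambda$ to the noninitial positions with nonzero digit, and read "first" as "second" and "last" as "followed by 0."

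**(20) Definition:** The elements of $\mathcal A$ are the *cells* $(m,i,j)$ with $m\ge1$ and $0\le i,j<m$. We speak of square $m$, row $i$ and column $j$. Square $m$ is *active* if $m\equiv1\pmod b$, and then $(m,0,0)$ is its *corner*. A cell is *inner* if its square is active and $j<i$. There are four functions.

(a) $s$ is the lexicographic successor.

(b) $d(m,i,j)$ is $(m,i+1,j)$ if $i<m-1$, and $(m+1,0,j)$ otherwise.

(c) On inner cells, $\alpha(m,i,j)=(m,j,j)$ and $\beta(m,i,j)=(m,i,i)$. On other cells, $\alpha$ and $\beta$ are the identity.

The *color* of $(m,i,j)$ records digit $j$ of $W_m$, the residue of $m$ modulo $b$, the sign of $j-i$, and which of $i=0$, $j=0$, $j=m-1$ hold. Each of the $24b^2$ possible records has a unary predicate. One more predicate $L$ holds of the corners $(m,0,0)$ with $W_m\models\lambda'$.

The cell $o=(1,0,0)$ is the only one of its color, which we call $c_0$.

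Write $y\preceq y'$ for $\exists z(\alpha z=y\wedge\beta z=y')$. If $x$ is the corner of square $m$, then $x\preceq y$ defines the diagonal of that square. On this diagonal $\preceq$ is the natural order, and its negation is the existential condition $y'\preceq y\wedge y\ne y'$. Successor is given by $y'=sdy$, and the colors give the digits and endpoints. Translating $\lambda'$ in this way, and adding that $x$ has the color of a corner, we get a $\Sigma_n$ formula $\lambda^*(x)$ that defines $L$ without mentioning it. All quantifiers of $\lambda^*$ are restricted to elements connected to $x$.

**(21) Lemma:** For every cell $x$ there is $k\in\{1,2\}$ with $dsx=s^kdx$. The colors of $x$, $sx$ and $dx$ determine $k$ and the colors of $sdx,\dots,s^kdx$.

*Proof:* Let $x=(m,i,j)$. Its color tells which of three cases holds.

*Case 1: $j<m-1$.* Then $k=1$. If $dx$ is not in row 0, then $sdx=(m,i+1,j+1)$. This cell is not in row 0, has the sign of $x$, and otherwise has the color of $sx$. If $dx$ is in row 0, then $sdx=(m+1,0,j+1)$, which has positive sign and is in neither end column. Its digit is that of $sx$, increased by 1 modulo $b$ if there is a carry. There is a carry exactly when $x$ has digit $b-1$ and $dx$ has digit 0.

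*Case 2: $i<j=m-1$.* Again $k=1$. The cell $sdx$ is $(m+1,0,0)$ if $dx$ is diagonal, and $(m,i+2,0)$ otherwise. Its color is determined, since the digit in column 0 equals the residue.

*Case 3: $i=j=m-1$.* Then $k=2$, $sdx=(m+1,0,m)$ and $s^2dx=(m+1,1,0)$. The former has digit 0, since $b^m>m+1$. The remaining entries of both colors depend only on the residue of $m$. ■

Let $\chi_0$ be the conjunction of the following axioms. It is a $\Pi_{n+1}$ sentence true in $\mathcal A$.

**(22)**

(a) Every element has exactly one color. The functions $s$ and $d$ are injective. No value of $s$ has color $c_0$, and no value of $d$ has a color recording both $i=0$ and $j=m-1$.

(b) If $x$ has color $c_0$, then $dx=sx$, and this element has the color of $(2,0,0)$.

(c) If the colors of $x,sx,dx$ form a triple that occurs in this way in $\mathcal A$, then the equation and colors given by Lemma (21) hold.

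(d) If $z$ is not inner then $\alpha z=\beta z=z$. If $dz$ is inner then $\alpha dz=\alpha z$. If $z$ is inner then $\beta z=\beta sz$.

(e) If $z$ is inner, then $\alpha z$ is diagonal and not in the last column, and $\alpha sz=sd\alpha z$.

(f) If $z$ is inner, then there is $z'$ with $dz'=z$ and $sd\beta z'=\beta z$.

(g) $Lx\leftrightarrow\lambda^*(x)$.

Here "inner," "diagonal" and "last column" are conditions on colors.

**(23) Lemma:** Let $\mathcal M\models\chi_0$, and let $a$ have color $c_0$. Then $s^ko\mapsto s^ka$ embeds $\mathcal A$ in $\mathcal M$. Identifying $\mathcal A$ with its image, we have $\mathcal M=\mathcal A\sqcup\mathcal M_1$, where $\mathcal M_1$ may be empty.

*Proof:* The map is injective by (22)a, so we regard cells as elements of $\mathcal M$. By induction on the cell $x$, the two structures agree on $d$ up to $x$ and on colors up to $dx$. The basis is (22)b. The step is (22)c, which applies because $sx$ does not come after $dx$. They agree on $\alpha$ and $\beta$ by (22)d, working down each column and leftward along each row from the diagonal.

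We next show that $z$ is a cell whenever one of its four images is. For $s$ and $d$ this follows from (22)a, since every cell either has a preimage in $\mathcal A$ or has a color that forbids preimages. For $\alpha$ and $\beta$, only inner $z$ need an argument.

Suppose that $z$ is inner and $\alpha z$ is a cell. By (22)e, $\alpha z=(m,j,j)$ with $j<m-1$, and $\alpha sz=(m,j+1,j+1)$. By downward induction on $j$, $sz$ is a cell. Hence so is $z$.

Suppose that $z$ is inner and $\beta z$ is a cell. Take $z'$ from (22)f. By the cases of $s$ and $d$, $\beta z'$ is a cell, and it precedes $\beta z$. By induction on the position of $\beta z$, $z'$ is a cell. Hence so is $z=dz'$.

So the cells form a connected component of $\mathcal M$. It follows that $\lambda^*$ has the same value at a cell in both structures, and (22)g gives agreement on $L$. ■

If square $m$ is active and its corner is not in $L$, let $\mathcal A[m]$ result from $\mathcal A$ by adding that corner to $L$.

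**(24) Lemma:** Every $\Pi_n$ formula $\varphi$ true of a tuple $\bar a$ in $\mathcal A$ is true of $\bar a$ in some $\mathcal A[m]$.

*Proof:* Enumerate the $\Pi_n$ sentences about words. For each $k$ there are nonempty words $u_k\models\lambda$ and $w_k\models\neg\lambda$ such that, among the first $k$ sentences, those true in $u_k$ are true in $w_k$. For otherwise $\lambda$ would be equivalent to a disjunction of conjunctions of these $k$ sentences, contrary to Theorem (19).

Fix a nonprincipal ultrafilter on $N$. Ultraproducts over it, in countable vocabularies, are $\omega$-saturated [Chang & Keisler, 1990, Sec. 6.1]. Let $U$ and $V$ be the ultraproducts of the $u_k$ and the $w_k$, respectively. Every $\Sigma_n$ sentence true in $V$ is true in $U$, so $V\le_nU$. If $V$ were finite, an existential sentence describing it would force $U\cong V$, although only $U$ satisfies $\lambda$. So $V$ is infinite, and hence so is $U$.

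The ultraproducts of the $W_{\#u_k}$ and the $W_{\#w_k}$ are concatenations $U'=1UZ$ and $V'=1VZ'$. Here $Z$ and $Z'$ are infinite discrete orders with endpoints, labeled by zeros. They are elementarily equivalent and $\omega$-saturated, so $Z'\le_nZ$. Combining strategies gives $V'\le_nU'$. For each $t\in N$, add predicates for the $t$th position from the left and from the right. These have both existential and universal definitions, so by Lemma (6) we still have $V'\le_nU'$.

Now let $\mathcal A^*$ be the ultrapower of $\mathcal A$. Let $\mu$ and $\nu$ be the infinite numbers represented by $(\#w_k)$ and $(\#u_k)$. They index distinct active squares, whose words are $V'$ and $U'$. Let $\mathcal C_\mu$ consist of:

- all of square $\mu$;
- the rows $\mu-2-t$ of square $\mu-1$, for $t\in N$;
- the rows $t$ of square $\mu+1$, for $t\in N$.

Define $\mathcal C_\nu$ likewise. The functions $s$ and $d$ move a cell by at most one row. The functions $\alpha$ and $\beta$ stay within a square and are trivial on squares $\mu\pm1$ and $\nu\pm1$, which are inactive. So $\mathcal C_\mu$ and $\mathcal C_\nu$ are unions of components of $\mathcal A^*$. So is $\mathcal A$, since its neighborhoods are finite.

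Write $\mathcal A^*=\mathcal A\sqcup\mathcal R\sqcup\mathcal C_\mu$. The ultraproduct of the $\mathcal A[\#w_k]$ is then $\mathcal A\sqcup\mathcal R\sqcup\mathcal C_\mu^+$, where $\mathcal C^+_\mu$ is $\mathcal C_\mu$ with its corner added to $L$. We claim:

**(25)** $\mathcal C_\mu^+\le_n\mathcal C_\nu$.

*Proof of (25):* Describe each cell of $\mathcal C_\mu^+$ by a tag and at most two positions of $V'$, as follows.

| Cell | Tag | Positions |
|---|---|---|
| $(\mu,i,j)$ | middle | $i,j$ |
| $(\mu-1,\mu-2-t,j)$ | (before, $t$) | $j$, not last |
| $(\mu+1,t,j)$, $j<\mu$ | (after, $t$) | $j$ |
| $(\mu+1,t,\mu)$ | (extra, $t$) | none |

Since $V'$ begins with 1 and $b\geq3$, the words of squares $\mu-1$ and $\mu+1$ arise from $V'$ by changing its first digit to 0 or 2, and deleting or adding a final zero. So, given its tag, the color of a cell is determined by atomic facts about its positions. The added predicates supply the comparisons of $j$ with $t$ and with $\mu-2-t$.

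Given two tags, equality and the graphs of $s,d,\alpha,\beta$ are likewise determined by equality, order, successor and finite distances from the ends. Finally, $L$ holds just of the middle cell whose two positions are both first.

The same rules describe $\mathcal C_\nu$ in terms of $U'$, because its corner is in $L$. So the second player wins by keeping tags fixed and answering positions according to her strategy for $V'\le_nU'$. ∎

Mark $\bar a$ by singleton predicates. By (25), copying all other moves,
$$\mathcal A\sqcup\mathcal R\sqcup\mathcal C_\mu^+\ \le_n\ \mathcal A\sqcup\mathcal R\sqcup\mathcal C_\nu ,$$
where the last summand is a fresh copy. Each element of $\mathcal R\sqcup\mathcal C_\nu$ has the neighborhoods of an element of $\mathcal A^*$ outside $\mathcal A$. A formula true of it in its $r$-neighborhood therefore holds, in the same sense, of infinitely many cells of $\mathcal A$. Since neighborhoods in $\mathcal A$ are finite, (†) holds.

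By Lemma (5), the right side satisfies $\varphi(\bar a)$. By Lemma (6) applied to $\neg\varphi$, so does the left. By Łoś's theorem, so does some $\mathcal A[\#w_k]$. ■

## 7 Rich vocabularies

We now transfer the construction to an arbitrary rich vocabulary without changing its quantifier complexity.

**(26) Proposition:** Let **Sym** be rich and $n\ge1$. There are a $\Pi_{n+1}$ sentence $\chi$ and a sequence $\sigma$ for $P_\chi$ such that, for every $\Pi_n$ formula $\varphi$, if $\sigma\wedge\varphi$ is satisfiable then it is satisfiable outside $P_\chi$.

*Proof:* Number the predicates of $\mathcal A$ as $Q_4,\dots,Q_{K-1}$, so that $K=24b^2+5$. Given a structure $\mathcal M$ for the vocabulary of $\mathcal A$, define $f$ and $g$ on $|\mathcal M|\times\{0,\dots,K-1\}$ by:

- $f(a,k)=(a,k+1)$ for $k<K-1$, and $f(a,K-1)=(sa,0)$;
- $g(a,0)=(a,1)$, $g(a,1)=(da,0)$, $g(a,2)=(\alpha a,0)$, $g(a,3)=(\beta a,0)$;
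- for $k\ge4$, $g(a,k)$ is $(a,1)$ if $Q_ka$ holds, and $(a,2)$ otherwise.

Neither function has a fixed point, and they agree exactly on the elements $(a,0)$.

Being rich, **Sym** has a function symbol $F$ for which one of the following cases applies. Fix one, and interpret the symbols accordingly.

*Case 1:* There is another function symbol $G$. Put $F(\bar x)=fx_1$ and $G(\bar x)=gx_1$.

*Case 2:* There is a predicate $R$ of arity at least 2. Put $F(\bar x)=fx_1$, and let $R\bar x$ hold just when $x_2=gx_1$.

*Case 3:* $F$ has arity at least 2. Put $F(\bar x)=x_1$ if $x_2=gx_1$, and $F(\bar x)=fx_1$ otherwise.

All remaining function symbols return their first argument, and all remaining predicates are empty. Call the result the *code* of $\mathcal M$. Constants may be interpreted arbitrarily. In every case $fx$ is the term $F(x,\dots,x)$, and $y=gx$ is expressed by an atomic formula $E(x,y)$. In Case 3 this formula is $F(x,y,\dots,y)=x$. Call $x$ a *base* element if $E(x,fx)$.

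Up to isomorphism, the codes are the models of a $\Pi_2$ sentence that says:

- $E$ is the graph of a function $g$, and the symbols are obtained from $f$ and $g$ as prescribed;
- $f$ is injective, and every element is $f^kx$ for some base $x$ and some $k<K$;
- for base $x$, the first base element among $fx,f^2x,\dots$ is $f^Kx$;
- for base $x$, $gf^kx$ is base for $k=1,2,3$, and is $fx$ or $f^2x$ for $4\le k<K$.

Indeed, the middle two conditions make the representation $f^kx$ unique, and $\mathcal M$ can then be read off the base elements.

Translate the relational form of $\chi_0$ by restricting its quantifiers to base elements and replacing $y=sx$, $y=dx$, $y=\alpha x$, $y=\beta x$, $Q_kx$ with, respectively,
$$y=f^Kx,\quad E(fx,y),\quad E(f^2x,y),\quad E(f^3x,y),\quad E(f^kx,fx).$$
Let $\chi$ be the conjunction of this translation and the preceding sentence. It is $\Pi_{n+1}$, and its models are the codes of models of $\chi_0$. Let $\sigma$ say that $v_0$ is a base element of color $c_0$, and that the next base element in its $f$-orbit is $f^Kv_0$. These are basic formulas, satisfied by $(o,0)$ in the code of $\mathcal A$.

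Suppose that $h$ satisfies $\sigma\wedge\varphi$ in $\mathcal S\in P_\chi$. By Lemma (23), we may regard $\mathcal S$ as a substructure of the code of some $\mathcal A\sqcup\mathcal M_1$, with $h(v_0)=(o,0)$. The $f$-orbit of $h(v_0)$ is the entire code of $\mathcal A$. So $\mathcal S$ consists of that code and a subset $B$ of the code of $\mathcal M_1$.

For $\mathcal N$ with the same domain and vocabulary as $\mathcal A$, let $\mathcal S(\mathcal N)$ be the restriction of the code of $\mathcal N\sqcup\mathcal M_1$ to $|\mathcal S|$, with constants as in $\mathcal S$. This is a substructure, since $B$ is closed under $f$, and in Case 1 under $g$.

There are a $\Pi_n$ formula $\varphi'$ and a tuple $\bar a$ such that, for all these $\mathcal N$,
$$\mathcal S(\mathcal N)\models(\sigma\wedge\varphi)[h]\quad\text{if and only if}\quad\mathcal N\models\varphi'(\bar a).$$
To see this, treat constants as free variables, and put $\sigma\wedge\varphi$ in relational prenex form. Translate each subformula once for each way of placing its free variables, either in a layer $|\mathcal N|\times\{k\}$ or at a specified member of $B$. Atomic formulas become quantifier-free formulas or truth values. A universal quantifier becomes a conjunction, with one universally quantified conjunct for each layer and one conjunct for each member of $B$. These conjuncts have bounded quantifier rank, in a fixed finite set of free variables and a finite relational vocabulary. So only finitely many are inequivalent, and the conjunction can be taken finite. Existential quantifiers are treated dually. No alternation is added.

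Since $\mathcal S(\mathcal A)=\mathcal S$, Lemma (24) yields $m$ such that $h$ satisfies $\sigma\wedge\varphi$ in $\mathcal S(\mathcal A[m])$. If this structure belonged to $P_\chi$, then by the argument above $f^kh(v_0)\mapsto f^k(o,0)$ would be an isomorphism from the code of $\mathcal A[m]$ to the code of $\mathcal A$. But this map is the identity, and the two codes differ. ■

*Proof of Theorem (9):* Take $\mathbf P_\chi$ with $\chi$ from Proposition (26). Lemma (14) gives (a) and the upper bounds in (c). No $\Pi_n$ formula isolates $P_\chi$ at $\sigma$, so Lemma (10) gives (b).

The empty list clearly fails. If a list with one formula succeeded in either sense, that formula would isolate $P_\chi$ at some $\tau$. The scientist could then conjecture the complement at no extension of $\tau$. But $\tau$ is for the complement, because every structure has an extension in which $f$ is not injective. So both types are exactly 2. ■

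*Proof of Theorem (8):* In view of Propositions (15), (16), (18) and Theorem (9), it remains to show that $\bigcup_n\mathbf D_n\ne\mathbf D_\infty$ for rich **Sym**.

Carry out the construction of Proposition (26) for every $n$, with the same $f$ and $E$ and with strictly increasing $b$. This gives $\chi_n$, $\sigma_n$ and distinct numbers $K_n$. In a member of $P_{\chi_n}$, every base element is followed by the next one after exactly $K_n$ steps. Hence $\sigma_n$ is unsatisfiable in members of $P_{\chi_{n'}}$ for $n'\ne n$. Let $P$ consist of the structures $\mathcal S$ such that, for some $n$, $\mathcal S\in P_{\chi_n}$ and $\sigma_n$ is satisfiable in $\mathcal S$. Let $\mathbf P$ consist of $P$ and its complement.

To solve $\mathbf P$, conjecture $P$ just when, for some $n$, the data imply $\exists v_0\sigma_n$ and are consistent with $\chi_n$. This succeeds if no $\sigma_n$ is ever witnessed. Once $\sigma_n$ is witnessed, all other $\chi_{n'}$ are refuted, and the scientist succeeds as in Lemma (14).

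At any $\tau$ for $P$, some sentence $\chi_n\wedge\exists v_0\sigma_n$ isolates $P$. At every $\tau$, the sentence "$f$ is not injective" isolates the complement. So $\mathbf P\in\mathbf D_\infty$ by Proposition (13).

If $\mathbf P$ were in $\mathbf D_n$, then by Lemma (10) some $\Pi_n$ formula $\varphi$ would isolate $P$ at $\sigma_n$. Then $\sigma_n\wedge\varphi$ would be satisfiable, but only in members of $P_{\chi_n}$. This contradicts Proposition (26). ■

## 8 Concluding remarks

Theorem (8) depends on the finiteness of the vocabulary. Suppose that **Sym** has infinitely many function symbols of every arity. Then any formula can be Skolemized with symbols it does not use, so Proposition (13) and Lemma (12) give $\mathbf D_1=\mathbf D_\infty$. Unbounded alternation is thus a cost of having no new theoretical terms available. We do not know what happens when a rich finite vocabulary is supplemented only by infinitely many unary predicates.

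We have not classified existential lists, but they are stronger than the manuscript of [MO] indicates. Its Proposition (67) asserts that a defined discrete $\exists$-type forces a discrete $\forall$-type of at most 1. Take one constant $c$ and one unary function, and ask whether $c$ lies on an odd cycle. List $v_0=v_0$, followed by the quantifier-free sentences "$c$ lies on a cycle of length exactly $2k$" for $k\ge1$. If the orbit of $c$ is finite, the first formula eventually gives the right answer. If it is infinite, the data always allow long cycles of either parity, and a later formula gives the answer No. So this list succeeds. A single formula cannot, since after answering No in the infinite case it could never switch to Yes. None of our proofs uses that proposition.

Finally, Theorem (8) concerns problems with no background theory. Proposition (13) applies to any theory $T$, so one can ask which $T$ admit a bound on the alternations that discrete enumeration needs. The theories of groups and of fields would be natural first cases.
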